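\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal X}
\newcommand{\vphi}{\varphi}
\newcommand{\rd}{{\rm d}}
\newcommand{\rT}{{\rm T}}
\newcommand{\Lt}{{\rm L}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A short derivation of weighted entropy rates for Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted entropy of $n$ consecutive states of a Markov chain, with joint density $f_n$ and multiplicative weight function $\phi_n=\prod_j\vphi(x_j)$, is $H_n=-\mathbb E[\phi_n\log f_n]$. Suhov and Stuhl used the Krein--Rutman theorem to argue that $\frac1n\log H_n\to\log\mu$, where $\mu$ is the maximal eigenvalue of the kernel $\vphi(x)p(y|x)$. Under their positivity, boundedness and square-integrability assumptions, we give a short proof that cites no theorem on positive operators. For discrete chains with at least two states, where either the start is stationary or $\vphi>0$, the formula follows from a two-sided bound, with no spectral gap. On a general state space, with $\vphi>0$, we obtain $H_{n+1}=\mu^n(an+b+O(\theta^n))$ with $\theta<1$ and explicit $a,b$. The formula then holds exactly when $a>0$ or $a=0<b$. Examples show that it is false without restrictions of this kind.
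\end{abstract}

\section{Introduction}

This paper aims to simplify the proof of the central result of Suhov and Stuhl on weighted entropy rates: Theorem 4.3 of \cite{SS}, called Theorem 6 in the running text there. It concerns Markov chains with multiplicative weights. (The primary rates for additive weights follow in \cite{SS} in a few lines from the Shannon--McMillan--Breiman theorem, and we do not revisit them.) The result is restated in \cite{KSS}, Section 10.B, for positive transition probabilities. We know of no other proof than that of \cite{SS}.

Let $(\cX,\nu)$ be a $\sigma$-finite measure space. Probability mass/density functions (PM/DFs) are taken with respect to $\nu$ and its powers. Consider a Markov chain (MC) $X_0,X_1,\ldots$ on $\cX$ with initial PM/DF $\lambda$ and jointly measurable transition PM/DF $p(y|x)$, and fix a measurable $\vphi\geq0$. The joint PM/DF and the weight function (WF) of a string $\mathbf x_0^{n-1}=(x_0,\ldots,x_{n-1})$ are
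\begin{equation}
f_n(\mathbf x_0^{n-1})=\lambda(x_0)\prod_{1\leq j<n}p(x_j|x_{j-1}),\qquad
\phi_n(\mathbf x_0^{n-1})=\prod_{0\leq j<n}\vphi(x_j).
\end{equation}
The weighted entropy (WE) and the mean weight are
\begin{equation}
H_n=H^{\rm w}_{\phi_n}(f_n,\lambda)=-\int_{\cX^n}\phi_nf_n\log f_n\,\rd\nu^n,\qquad
Z_n=\int_{\cX^n}\phi_nf_n\,\rd\nu^n .
\end{equation}
Logarithms are natural, with $0\log0=0$ and $\log0=-\infty$. Under conditions \eqref{eq:pos} and \eqref{eq:int} below, the theorem in question asserts that
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\frac1n\log H_n=\log\mu ,
\end{equation}
both for $\lambda$ and for the stationary PM/DF $\pi$. Here $\mu>0$ is the maximal eigenvalue of the operator $W$ with kernel $\vphi(x)p(y|x)$.

The statement needs three corrections, all illustrated in Section 4. A differential WE may be zero or negative. Zeros of $\vphi$ may separate $\lambda$ from the states that determine $\mu$. Finally, the additional claim $\mu=\|W\|$ is false in general: $\mu$ is the spectral radius. We prove the theorem with these corrections.

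The argument of \cite{SS} imports the asymptotics of $W^n$ from a strong form of the Krein--Rutman theorem \cite{KR}. Our main observation is that, for discrete chains, no such asymptotics are needed. Every function in the range of $W$ is dominated by a multiple of $\vphi$, so a single non-negative eigenfunction bounds $Z_n$, and hence $H_n$, from below. When $\log f_n$ can change sign, one strict triangle inequality supplies the rest.

The individual devices are not new. Normalising the resolvent to obtain an eigenfunction is classical; cf.\ \cite{KR,Ka}. Bounding a spectral radius by symmetrisation is a variant of the geometric-mean bounds in \cite{Sw,Dr}. The strict triangle inequality is a standard step in Perron--Frobenius theory, and the estimate \eqref{eq:gap} which it yields is a form of Jentzsch's theorem; cf.\ \cite{Sc}, Ch.~V. Breitner and Skorski \cite{BS} replaced Perron--Frobenius theory by Gelfand's formula and a two-sided bound for R\'enyi rates on finite alphabets. All these steps are carried out in full below.

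Section 2 lists the assumptions and expresses the WE through $W$. Section 3 contains the theorems and their proofs, and Section 4 the counterexamples.

\section{Multiplicativity and the transfer operator}

The IID case shows what to expect. If $p(y|x)=\lambda(y)$, then
\begin{equation}
H_n=n\,a\,\mu^{n-1},\qquad \mu=\mathbb E\vphi(X_0),\qquad a=-\mathbb E\big[\vphi(X_0)\log\lambda(X_0)\big].
\end{equation}
We call $\log\mu$ the primary rate and $a$ the secondary rate. Even here, for $\mu>0$, Eqn \eqref{eq:rate} requires $a>0$.

Throughout the paper we adopt the assumptions of \cite{SS}, Section 4.2. The MC has a stationary PM/DF $\pi$, and for some $k\geq0$ its $(k+1)$-step transition PM/DF obeys
\begin{equation}\label{eq:pos}
p^{(k+1)}(y|x)>0,\qquad x,y\in\cX .
\end{equation}
In particular, $\pi(y)=\int\pi(x)p^{(k+1)}(y|x)\nu(\rd x)>0$ a.e. Further,
\begin{equation}\label{eq:int}
M:=\sup_{x,y}p(y|x)<\infty,\qquad \vphi,\ \lambda\log\lambda,\ \pi\log\pi\in\Lt=\Lt(\cX,\nu).
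\end{equation}
(In \cite{SS} it is $p|\log p|$ that is assumed bounded, which is equivalent.) The stationary WE is thus the special case $\lambda=\pi$.

We take $\Lt$ to be complex and write $\ip gf=\int gf\,\rd\nu$. A kernel and its integral operator share one symbol, and $\rT$ marks the transpose. Only the following textbook facts are quoted; see \cite{RS}, Ch.~VI.
\begin{description}
\item[{\rm(a)}] A square-integrable kernel defines a compact operator on $\Lt$.
\item[{\rm(b)}] The spectral radius of a bounded operator $A$ is $r(A)=\lim\|A^n\|^{1/n}$. It equals $\|A\|$ if $A$ is self-adjoint.
\item[{\rm(c)}] If $A$ is compact and $r(A)>0$, then $A$ has an eigenvalue of modulus $r(A)$.
\end{description}

Set
\[
W(x,y)=\vphi(x)p(y|x),\qquad V(x,y)=-W(x,y)\log p(y|x),\qquad \eta=-\lambda\log\lambda .
\]
For $0\leq t\leq M$ we have $t^2\leq Mt$ and $(t\log t)^2\leq Ct$, with $C=C(M)$. Substituting $t=p(y|x)$ and integrating gives
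\[
\int W(x,y)^2\nu(\rd y)\leq M\vphi(x)^2,\qquad \int V(x,y)^2\nu(\rd y)\leq C\vphi(x)^2 .
\]
So $W$ and $V$ are square-integrable, and the separate Hilbert--Schmidt type condition of \cite{SS} holds automatically. By Cauchy--Schwarz,
\begin{equation}\label{eq:dom}
|Wf|\leq\sqrt M\,\|f\|\,\vphi,\qquad f\in\Lt .
\end{equation}
In particular, $Wf$ vanishes outside $D:=\{\vphi>0\}$. Also $\lambda\in\Lt$, because $\lambda^2\leq e\lambda+\eta^2$.

We have $\phi_{n+1}f_{n+1}=\lambda(x_0)W(x_0,x_1)\cdots W(x_{n-1},x_n)\vphi(x_n)$. Expanding $\log f_{n+1}$ into $n+1$ summands, as in \cite{SS}, we get
\begin{equation}\label{eq:rep}
Z_{n+1}=\ip\lambda{W^n\vphi},\qquad
H_{n+1}=\ip\eta{W^n\vphi}+\sum_{i+j=n-1}\ip\lambda{W^iVW^j\vphi},
\end{equation}
where $i,j\geq0$. All integrals converge absolutely, since $|\eta|$ and $|V|$ are square-integrable too.

From now on $\mu:=r(W)$. We speak of the \emph{primitive case} when, for some $m\geq1$, the kernel $K$ of $W^m$ satisfies
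\begin{equation}\label{eq:prim}
K>0\ \hbox{ a.e.\ on } D\times D,\qquad\hbox{and}\qquad \ip\lambda\vphi>0 .
\end{equation}
By \eqref{eq:pos}, this holds with $m=k+1$ whenever $\vphi>0$ a.e. It also holds if $k=0$ and $\ip\lambda\vphi>0$.

\medskip
Our results are of two kinds.

(A) For a discrete MC with at least two states, \eqref{eq:rate} holds in the primitive case. If $\lambda=\pi$, it holds without \eqref{eq:prim}. See Theorem \ref{thm:A} and Corollary \ref{cor:disc}.

(B) On a general $\cX$, in the primitive case, we give a necessary and sufficient condition for \eqref{eq:rate} and identify the secondary rate. See Theorem \ref{thm:B}.

\begin{remark}
The form of the Krein--Rutman theorem used in \cite{SS} requires an iterate of the kernel to be positive at all $x,y$. For $W$ this forces $\vphi>0$. Hence the primitive case includes every situation in which that argument can be invoked.
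\end{remark}

\section{Rates for multiplicative WFs}

\subsection{A general statement}

\begin{theorem}\label{thm:A}
Assume \eqref{eq:pos} and \eqref{eq:int}.
\begin{description}
\item[{\rm(I)}] If $\mu>0$, there are non-zero $\Phi,\Psi\geq0$ in $\Lt$ with $W\Phi=\mu\Phi$ and $W^\rT\Psi=\mu\Psi$. Thus $\mu$ is the maximal eigenvalue of $W$.
\item[{\rm(II)}] Under \eqref{eq:prim}, $\mu>0$ and $\Phi,\Psi>0$ a.e.\ on $D$.
\item[{\rm(III)}] We always have $\limsup\frac1n\log|H_n|\leq\log\mu$. Suppose that $f_n\leq c$ for a constant $c<1$ and all large $n$, and that either $\lambda>0$ a.e.\ or \eqref{eq:prim} holds. Then \eqref{eq:rate} holds.
\end{description}
\end{theorem}

\begin{proof}
(I) By (c), there is $f\neq0$ with $Wf=zf$ and $|z|=\mu$. Then $W^n|f|\geq\mu^n|f|$. For $t>\mu$ the series $u_t=\sum_{n\geq0}t^{-n}W^n|f|$ converges in $\Lt$, and $u_t\geq|f|/(1-\mu/t)$. So $\|u_t\|\to\infty$ as $t\downarrow\mu$, and the unit vectors $v_t=u_t/\|u_t\|\geq0$ satisfy
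\[
v_t-t^{-1}Wv_t=|f|/\|u_t\|\to0 .
\]
By compactness, $Wv_t$ converges along a sequence $t\downarrow\mu$. Hence so does $v_t$, and its limit is the required $\Phi$. The same argument applied to $W^\rT$ gives $\Psi$.

(II) The kernel $S(x,y)=\min\{K(x,y),K(y,x)\}$ is symmetric and non-zero, and $0\leq S\leq K$. Thus $\|S^n\|\leq\|K^n\|$, and (b) gives $\mu^m=r(K)\geq r(S)=\|S\|>0$.

Neither $\Phi$ nor $\Psi$ vanishes a.e.\ on $D$: the first is supported in $D$, and $W^\rT\Psi$ depends only on $\Psi|_D$. Therefore $\mu^m\Phi=K\Phi$ and $\mu^m\Psi=K^\rT\Psi$ are positive a.e.\ on $D$.

(III) For any $t>\mu$ we have $\|W^n\|=O(t^n)$, so \eqref{eq:rep} gives $H_n=O(nt^n)$. This is the upper bound. If $f_n\leq c$, then $H_n\geq Z_n\log(1/c)\geq0$, so only the case $\mu>0$ remains. Take $\|\Phi\|=1$. By \eqref{eq:dom}, $\mu\Phi\leq\sqrt M\vphi$, whence
\begin{equation}\label{eq:low}
\frac{H_n}{\log(1/c)}\geq Z_n=\ip\lambda{W^{n-1}\vphi}\geq\frac{\mu}{\sqrt M}\,\ip\lambda{W^{n-1}\Phi}
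=\frac{\ip\lambda\Phi}{\sqrt M}\,\mu^n .
\end{equation}
Finally, $\ip\lambda\Phi>0$. This is clear if $\lambda>0$ a.e., and follows from (II) under \eqref{eq:prim}.
\end{proof}

\begin{corollary}\label{cor:disc}
Let $\nu$ be the counting measure on a finite or countable set $\cX$ with at least two points, and assume \eqref{eq:pos} and \eqref{eq:int}. Then \eqref{eq:rate} holds for $\lambda=\pi$. It holds for a general $\lambda$ under \eqref{eq:prim}, in particular when $\vphi>0$.
\end{corollary}

\begin{proof}
By \eqref{eq:pos}, the law $q$ of $X_{k+1}$ charges every point. Hence $f_n\leq\max q<1$ for $n\geq k+2$, and (III) applies.
\end{proof}

\begin{remark}
The bound $f_n\leq c<1$ also holds for large $n$ if $M<1$ and $\lambda$ is bounded; note that $\pi\leq M$. So (III) covers the stationary Gaussian autoregression of \cite{SS}, Section 4.3, with any non-negative $\vphi\in\Lt$.
\end{remark}

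\begin{remark}\label{rem:reach}
When $f_n\leq c<1$ for large $n$, the same proof gives the rate for all $\lambda$ and $\vphi$ allowed by \eqref{eq:int}. As in \cite{BS}, one discards the states that cannot be reached. Put $g_i=(W^\rT)^i\lambda$, and replace $\vphi$ by $0$ on the set where all $g_i$, $i\geq0$, vanish. By induction the $g_i$ are unchanged, and so is $Z_n=\ip{g_{n-1}}\vphi$. Since $\phi_nf_n$ can only decrease, it is unchanged a.e., and so is $H_n$.

Let $\mu'$ be the spectral radius of the new kernel. If $\mu'>0$, its eigenfunction $\Phi'$ from (I) has $(\mu')^i\ip\lambda{\Phi'}=\ip{g_i}{\Phi'}>0$ for some $i$, so \eqref{eq:low} applies. If $\mu'=0$, the upper bound suffices. In both cases $\frac1n\log H_n\to\log\mu'$.
\end{remark}

\subsection{WE rates. The primitive case}

For general densities the terms in \eqref{eq:rep} may cancel. The next theorem says exactly when this affects the rate. Under \eqref{eq:prim}, assertion (II) lets us normalise $\ip\Psi\Phi=1$. Define
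\[
\Pi f=\ip\Psi f\,\Phi,\qquad R_n=\mu^{-n}W^n-\Pi\quad(n\geq0).
\]

\begin{theorem}\label{thm:B}
Assume \eqref{eq:pos}, \eqref{eq:int} and \eqref{eq:prim}. Then $G=\sum_{n\geq0}R_n$ converges in norm, and for some $\theta\in(0,1)$,
\begin{equation}\label{eq:exp}
H_{n+1}=\mu^n\big(an+b+O(\theta^n)\big),
\end{equation}
where
\[
a=\mu^{-1}\ip\lambda\Phi\ip\Psi{V\Phi}\ip\Psi\vphi,\qquad
b=\ip\eta{\Pi\vphi}+\mu^{-1}\ip\lambda{(GV\Pi+\Pi VG)\vphi}.
\]
Hence $\frac1n\log|H_n|\to\log\mu$ iff $(a,b)\neq(0,0)$, and \eqref{eq:rate} holds iff $a>0$ or $a=0<b$.
\end{theorem}

\begin{proof}
The operator $R=R_1$ is compact. Since $\Pi^2=\Pi$ and $\Pi R=R\Pi=0$, we have $R_n=R^n$ for $n\geq1$.

Let $Rf=zf$ with $z\neq0$ and $f\neq0$. Applying $\Pi$ gives $\ip\Psi f=0$. So $Wf=\mu zf$, and $f$ is supported in $D$. As $\ip\Psi{|f|}>0$, the function $f$ is not a constant multiple of $|f|$. By \eqref{eq:prim}, the triangle inequality $|Kf|\leq K|f|$ is then strict a.e.\ on $D$. Therefore
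\[
(\mu|z|)^m\ip\Psi{|f|}=\ip\Psi{|Kf|}<\ip\Psi{K|f|}=\mu^m\ip\Psi{|f|},
\]
that is, $|z|<1$. By (c) and (b), for some $\rho\in(0,1)$,
\begin{equation}\label{eq:gap}
\|R_n\|=O(\rho^n).
\end{equation}
Now \eqref{eq:rep} reads
\begin{align*}
\mu^{-n}H_{n+1}&=\ip\eta{(\Pi+R_n)\vphi}+\mu^{-1}\sum_{i+j=n-1}\ip\lambda{(\Pi+R_i)V(\Pi+R_j)\vphi}\\
&=an+b+O(n\rho^n).
\end{align*}
This is \eqref{eq:exp}, with any $\theta\in(\rho,1)$. If $(a,b)\neq(0,0)$, then $H_{n+1}\sim\mu^n(an+b)$. Otherwise $H_n=O((\theta\mu)^n)$. Both equivalences follow.
\end{proof}

\begin{remark}
The sign of $a$ is that of $\ip\Psi{V\Phi}$, which does not depend on $\lambda$. When it is positive, \eqref{eq:rate} holds for $\lambda$ and $\pi$ simultaneously, as asserted in \cite{SS}. Eqn \eqref{eq:exp} also gives the secondary rate, $H_n/(n\mu^{n-1})\to a$. This is a corrected form of Theorem 4.7 of \cite{SS}; note that the limit depends on $\lambda$ through $\ip\lambda\Phi$.
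\end{remark}

\section{Rates in exceptional cases}

Each example below satisfies all assumptions of Theorem 4.3 of \cite{SS}.

\begin{example}[The sign of the WE]
Let $\cX=[0,L]$ with the Lebesgue measure, $p=\lambda=\pi=1/L$ and $\vphi=1$. Then $\mu=1$ and $H_n=n\log L$. For $L\leq1$, Eqn \eqref{eq:rate} fails. So the condition on $a$ and $b$ in Theorem \ref{thm:B} is not automatic.
\end{example}

\begin{example}[Zeros of the WF]
Let $\cX=\{0,1,2\}$ with the counting measure, and $\vphi(x)=x$. Put $p(y|0)=1/3$ for all $y$, and $p(0|x)=p(x|x)=1/2$ for $x=1,2$. Then $p^{(2)}>0$, and $W$ has eigenvalues $0$, $1/2$ and $\mu=1$. Start the chain at $1$. The only string with $\phi_nf_n>0$ is $(1,\ldots,1)$, so $H_n=(n-1)2^{1-n}\log2$. The rate is $-\log2\neq\log\mu$, in agreement with Remark \ref{rem:reach}. So \eqref{eq:prim} cannot be omitted for a general $\lambda$.
\end{example}

\begin{example}[The norm of $W$]
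Let $\cX=\{0,1\}$ with the counting measure, $p=\lambda=\pi=1/2$, $\vphi(0)=1$ and $\vphi(1)=3$. Then $H_n=n2^n\log2$ and $\mu=2$, whereas $\|W\|=\sqrt5$.

In the primitive case the identity $\mu=\|W\|$ becomes true if functions on $D$ are given the norm $\ip\Psi{|f|}$. Indeed, $\ip\Psi{|Wf|}\leq\mu\ip\Psi{|f|}$, with equality at $f=\Phi$.
\end{example}

When neither \eqref{eq:prim} nor the bound $f_n\leq c<1$ is available, the first two obstructions are both possible. There we assert about $H_n$ only the upper bound in Theorem \ref{thm:A}\,(III).

\begin{thebibliography}{9}

\bibitem{BS} J. Breitner, M. Skorski. Analytic formulas for Renyi entropy of hidden Markov models. arXiv:1709.09699, 2017.

\bibitem{Dr} R. Drnov\v sek. Sequences of bounds for the spectral radius of a positive operator. arXiv:1904.01835, 2019.

\bibitem{Ka} S. Karlin. Positive operators. \emph{J. Math. Mech.} \textbf{8} (1959), 907--937.

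\bibitem{KSS} M. Kelbert, I. Stuhl, Y. Suhov. Weighted entropy: basic inequalities. \emph{Mod. Stoch. Theory Appl.} \textbf{4} (2017); arXiv:1710.10798.

\bibitem{KR} M. G. Krein, M. A. Rutman. Linear operators leaving invariant a cone in a Banach space. \emph{Amer. Math. Soc. Translation}, no.~26, 1950.

\bibitem{RS} M. Reed, B. Simon. \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press, 1980.

\bibitem{Sc} H. H. Schaefer. \emph{Banach Lattices and Positive Operators}. Springer, 1974.

\bibitem{Sw} A. J. Schwenk. Tight bounds on the spectral radius of asymmetric nonnegative matrices. \emph{Linear Algebra Appl.} \textbf{75} (1986), 257--265.

\bibitem{SS} Y. Suhov, I. Stuhl. Weighted information and entropy rates. arXiv:1612.09169, 2016.

\end{thebibliography}

\end{document}
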